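# Near-Optimal Active Learning on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive active learning of labelings with small cut value. An optimal method is known for unweighted trees. On general graphs, earlier methods optimize one particular error bound, which can be far from the best attainable. We give a randomized polynomial time learner that is nearly optimal on every weighted graph. Suppose some learner, even an adaptive one with unlimited time, guarantees an expected error that is concave in the cut value using $k$ labels. Then ours matches that guarantee at any given cut value, within a factor $O(\sqrt{\log n})$, from one batch of $O(k)$ labels. The factor is constant on planar graphs and on all graphs excluding a fixed minor. The result extends to hypergraphs against batch learners. The method routes a new graph through the given one and regresses on its low eigenvectors. We also show that an asymptotically smaller factor would improve the best known approximation for sparsest cut, and that no polylogarithmic factor is possible for arbitrary symmetric submodular functions.

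## 1 BACKGROUND

Let $V$ be the vertex set of a graph or hypergraph with $n\ge2$ vertices and positive integer edge weights $w_e$. Rational weights can be rescaled. For a hidden labeling $y\in\{0,1\}^V$, let $\Phi(y)$ be the total weight of the edges on which $y$ is not constant, and write $\Gamma(S)=\Phi(1_S)$.

A learner reads at most $k\ge1$ labels and outputs $y'\in\{0,1\}^V$. A *batch* learner chooses its labeled set $L$ in advance, while an *adaptive* learner may choose each vertex after seeing the earlier labels. Both may be randomized. For $m,\beta\ge0$, we say that a learner *has the bound* $(m,\beta)$ if
$$\mathbb E\|y-y'\|^2\le m+\beta\,\Phi(y)\qquad\text{for every }y. \tag{1}$$
The expectation is over the learner's coins. The labels are thus adversarial, but are fixed before the coins are tossed. Every nondecreasing concave error bound is an infimum of bounds of this form.

The standard criterion for choosing $L$ is $\Psi(L)=\min_{\emptyset\ne T\subseteq V\setminus L}\Gamma(T)/|T|$.

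**Theorem 1** (Guillory and Bilmes (2009, 2011))**.** *Minimum cut prediction from $L$ has the bound $(0,2/\Psi(L))$. This holds for every non-negative symmetric submodular $\Gamma$.*

Guillory and Bilmes (2011) show how to reach a target value of $\Psi$ with a logarithmic excess of labels. Cohen-Addad et al. (2025) obtain an excess of $O(\log n)$ on weighted graphs, and John et al. (2026) approximate the best $\Psi$ within $\tilde O(\log^{1.5}n)$ with no excess. These results compare labeled sets only through $\Psi$. The adaptive methods of Afshani et al. (2007) and Dasarathy et al. (2015) are analyzed through parameters of the labeling.

A stronger goal is to compete with the best learner for the given graph, however that learner is analyzed. Cesa-Bianchi et al. (2010) achieve this for deterministic label selection on unweighted trees, losing constant factors in both labels and mistakes. They leave general graphs open. Guillory and Bilmes (2011) raise the same problem and ask whether a bound of another form can improve on Theorem 1.

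Once coins are allowed, the room for improvement is large. On the complete graph $\Psi(L)=|L|$, but copying the label of one random vertex has the bound $(0,2/n)$. Even exact maximization of $\Psi$ therefore loses a factor $n/k$ in the slope. Our main result closes such gaps on every graph.

**Theorem 2.** *There is a polynomial time batch learner which, given a weighted graph and $(m,\beta)$, has the bound*
$$\big(O(m),\ O(\sqrt{\log n})\,\beta\big),$$
*and which reads $O(k)$ labels whenever some adaptive learner with $k$ labels has the bound $(m,\beta)$. On graphs excluding a fixed minor, $O(\sqrt{\log n})$ can be replaced by $O(1)$.*

*On hypergraphs the $O(\sqrt{\log n})$ guarantee holds with $O(k)$ labels against batch learners, and with $O(k\log n)$ labels against adaptive learners.*

Section 2 gives the learner, whose label count is the value of a semidefinite program up to a constant factor. Section 3 shows that the same program bounds the label count of every learner from below. It also treats a fixed label budget, an unknown cut value, and bounds that are not concave. Section 4 shows what prevents further improvement. We do not optimize constants, and we treat eigenvectors and sampling probabilities as exact real numbers.

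## 2 SPECTRAL ERROR BOUND

A path from $a$ to $b$ is a sequence of distinct edges in which the first contains $a$, the last contains $b$, and consecutive edges meet. A weighted graph $H$ on $V$ is *$\beta$-routable* if we can simultaneously send $H_{ab}$ units of flow between every pair $a,b$, with load at most $\beta w_e$ on each edge $e$. Let $\Delta_H$ be its Laplacian, and set
$$\mathcal M(m,\beta)=\Big\{\Delta_H+\operatorname{diag}(c):\ H\text{ is $\beta$-routable},\ c\ge0,\ \textstyle\sum_v c_v\le m\Big\}.$$
A path with differently labeled ends uses a cut edge. Hence
$$y^\top My\le m+\beta\Phi(y)\qquad\text{for all }M\in\mathcal M(m,\beta),\ y\in\{0,1\}^V. \tag{2}$$
We choose $M$ to have few small eigenvalues. Writing $t_+=\max(t,0)$, define
$$D(m,\beta)=\min_{M\in\mathcal M(m,\beta)}\ \sum_{i=1}^n\big(1-\lambda_i(M)\big)_+ . \tag{3}$$
Equivalently, we minimize $\operatorname{tr}P$ subject to $P\succeq0$ and $P\succeq I-M$. Routability is described by polynomially many linear flow constraints on the vertex–edge incidence graph. So (3) is a semidefinite program, solvable to additive error $1/8$ in polynomial time.

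Routing one graph in another to certify cuts is the expander flow idea of Arora et al. (2009). The closest relative of (3) is the spectral small set expander flow of Arora et al. (2013), who also optimize a sum of eigenvalues and approximate sparse cuts in the low eigenspace. Their existence theorem assumes small set expansion and loses additional logarithmic factors in the number of eigenvalues. Ours assumes only that a good learner exists and loses no such factors.

We predict by regression on eigenvectors, as Belkin and Niyogi (2004) do on the original graph. The following sampling lemma is essentially known (Chen and Price, 2019; Dolbeault and Chkifa, 2024). The proof follows the latter paper and uses the barrier of Batson et al. (2012).

**Lemma 1.** *For every subspace $E\subseteq\mathbb R^V$ there is a polynomial time batch learner with at most $4\dim E$ labels and $\mathbb E\|y-y'\|^2\le20\operatorname{dist}(y,E)^2$ for all $y$.*

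*Proof.* Let $r=\dim E$. If $r=0$, predict zero. Otherwise let $\phi_v\in\mathbb R^r$ be the rows of an orthonormal basis matrix of $E$, so that $\sum_v\phi_v\phi_v^\top=I$. We maintain $B\succ0$ with $\operatorname{tr}B^{-1}=1$, starting at $B=rI$. In one step, put
$$Z=(B-I/2)^{-1},\qquad \delta=\operatorname{tr}Z-1>0,\qquad \omega_v=\phi_v^\top(Z^2/\delta-Z)\phi_v .$$
The identity $Z-B^{-1}=ZB^{-1}/2$ gives $\operatorname{tr}(ZB^{-1})=2\delta$ and $\operatorname{tr}Z^2=2\delta+\operatorname{tr}(Z^2B^{-1})/2$. By Cauchy–Schwarz, $\operatorname{tr}(Z^2B^{-1})\ge4\delta^2$. Thus $\sum_v\omega_v\ge1+\delta$.

Draw $v$ with probability proportional to $(\omega_v)_+$, give it weight $s=1/\omega_v$, and replace $B$ by $B-I/2+s\phi_v\phi_v^\top$. The Sherman–Morrison formula shows that $\operatorname{tr}B^{-1}$ is again $1$.

Take $4r$ steps, and let $\|f\|_s^2=\sum_i s_if(v_i)^2$. The final matrix is $\sum_i s_i\phi_{v_i}\phi_{v_i}^\top-rI\succ0$, so $\|f\|_s^2\ge r\|f\|^2$ for $f\in E$. The sampling rule gives $\mathbb E\|h\|_s^2\le4r\|h\|^2$ for each fixed $h\in\mathbb R^V$.

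Write $y=f^*+h$ with $f^*\in E$ and $h\perp E$. Let $\hat f\in E$ minimize $\|\hat f-y\|_s$. Then $\hat f-f^*$ is the weighted projection of $h$ onto $E$, so $r\|\hat f-f^*\|^2\le\|h\|_s^2$. Hence $\mathbb E\|\hat f-y\|^2\le5\|h\|^2$. Rounding $\hat f$ at $1/2$ loses at most a factor $4$. $\square$

> **Algorithm 1** Learn with target $(m,\beta)$
>
> 1. Find $M\in\mathcal M(m,\beta)$ within $1/8$ of the minimum in (3).
> 2. Let $E$ be the span of the eigenvectors of $M$ with eigenvalue below $1/2$.
> 3. Select vertices, regress on $E$, and round, as in Lemma 1.

**Theorem 3.** *Algorithm 1 reads at most $8D(m,\beta)+1$ labels and has the bound $(40m,40\beta)$.*

*Proof.* Each eigenvalue below $1/2$ contributes at least $1/2$ to (3), so $\dim E\le2D(m,\beta)+1/4$. Also $\operatorname{dist}(y,E)^2\le2y^\top My$. Apply (2) and Lemma 1. $\square$

Up to constants, this guarantee on expected error is never worse than Theorem 1 on graphs and hypergraphs. If $\Psi(L)\ge1/\beta$, the max-flow min-cut theorem lets us route one unit from every vertex of $V\setminus L$ into $L$. The resulting $H$ has $f^\top\Delta_Hf=\|f\|^2$ whenever $f$ vanishes on $L$. It therefore has at most $|L|$ eigenvalues below $1$, and $D(0,\beta)\le|L|$.

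## 3 APPROXIMATION RESULTS

To prove Theorem 2 we show that if any learner succeeds with few labels, then $D$ is small. We do this by turning a solution of the dual program into random labelings that have small cuts and are hard to predict.

### 3.1 THE DUAL PROGRAM

A *dual solution* consists of vectors $z_v$ and edge lengths $x_e\ge0$ such that
$$\sum_v z_vz_v^\top\preceq I,\qquad \|z_a-z_b\|^2\le d(a,b)\quad\text{for all }a,b,$$
where $d$ is the shortest path distance under $x$, possibly infinite. Write
$$\mu(S)=\sum_{v\in S}\|z_v\|^2,\qquad \rho=\max_v\|z_v\|^2,\qquad \nu=\sum_e w_ex_e .$$

**Lemma 2.** *$D(m,\beta)$ is the maximum of $\mu(V)-m\rho-\beta\nu$ over dual solutions.*

*Proof.* The objective in (3) equals $\max_{0\preceq X\preceq I}\operatorname{tr}((I-M)X)$. Both domains are compact and convex, so we may exchange the minimum and maximum. Write $X$ as the Gram matrix of vectors $z_v$. Then $X\preceq I$ is equivalent to $\sum_v z_vz_v^\top\preceq I$, and
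$$\operatorname{tr}(MX)=\sum_{\{a,b\}}H_{ab}\|z_a-z_b\|^2+\sum_v c_v\|z_v\|^2 .$$
The largest value of the second sum is $m\rho$. By linear programming duality for flows on paths, the largest value of the first is the least $\beta\nu$ over lengths with $d(a,b)\ge\|z_a-z_b\|^2$ for all $a,b$. $\square$

Fix a dual solution. Our task is to bound $\mu(V)$, so we may assume $\rho>0$. For $\sigma\in\{1/2,1/4,\dots\}$ define
$$V_\sigma=\{v:\sigma<\|z_v\|\le2\sigma\},\qquad U_\sigma=\{v:d(v,V_\sigma)\le\sigma^2/144\}.$$
We call $\sigma$ a *scale* if $V_\sigma\neq\emptyset$. The scales satisfy $\sum_\sigma\sigma^2\le4\rho/3$. Norms in $U_\sigma$ lie in $(11\sigma/12,\,25\sigma/12]$, so **each vertex belongs to at most two sets $U_\sigma$**.

For every edge $e$ and every $\Lambda\ge22$,
$$\sum_{\sigma:\ e\text{ meets }U_\sigma}\min(\sigma^2,\Lambda x_e)\le3\Lambda x_e. \tag{4}$$
To see this, fix $a\in e$. If $e$ meets $U_\sigma$ and $\sigma\ge4\sqrt{x_e}$, then $\|z_a\|\in(2\sigma/3,\,7\sigma/3]$, which holds for at most two scales. The smaller scales contribute at most $(4/3)\,16x_e\le22x_e$.

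Finally, put $u_v=z_v/\|z_v\|$ when $z_v\ne0$. Since $\|z_a-z_b\|^2\ge\|z_a\|\|z_b\|\|u_a-u_b\|^2$, we have
$$\|u_a-u_b\|^2\le d(a,b)/\sigma^2\quad(a,b\in V_\sigma),\qquad \sum_{v\in V_\sigma}u_vu_v^\top\preceq\sigma^{-2}I. \tag{5}$$

### 3.2 BATCH LEARNERS

Let $g$ be a standard Gaussian vector. The signs of $\langle g,u_v\rangle$ are hard to predict, but they can cut an edge with probability of order $\sqrt{x_e}/\sigma$. We need a probability linear in $x_e$. The next lemma obtains one by averaging Gaussian maxima over metric balls. Such maxima, and their concentration, also drive the proof of the Arora–Rao–Vazirani theorem presented by Rothvoss (2016).

We use two standard facts. An $\varepsilon$-Lipschitz function of $g$ has variance at most $\varepsilon^2$. The expected maximum of $N$ centered Gaussians of variance at most $s$ is at most $\sqrt{2s\ln N}$. From now on let
$$\Lambda=144\,(1+4\sqrt{2\ln n}).$$

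**Lemma 3.** *Let $\emptyset\neq A\subseteq V_\sigma$ and $\gamma\ge1$. Let $\phi_v$, $v\in A$, be unit vectors with $\|\phi_a-\phi_b\|^2\le\gamma\,d(a,b)/\sigma^2$, and put $G_v=\langle g,\phi_v\rangle$. There is a random labeling $Y$, depending on $g$, such that*

1. *$Y$ vanishes outside $U_\sigma$;*
2. *$\mathbb E[Y_vG_v]\ge1/4$ for every $v\in A$;*
3. *each edge $e$ is cut with probability at most $\gamma\Lambda x_e/\sigma^2$.*

*Proof.* Let $R=\sigma^2/(144\gamma)$. For $v\in A$ define
$$G^r_v=\max\{G_b:b\in A,\ d(v,b)\le r\},\qquad \bar G_v=\frac1R\int_0^RG_v^r\,dr,\qquad F_v=\bar G_v-\mathbb E\bar G_v .$$
The difference $\bar G_v-G_v$ is an average of maxima of functions $\langle g,\phi_b-\phi_v\rangle$ with $\|\phi_b-\phi_v\|\le1/12$. It is therefore $(1/12)$-Lipschitz in $g$. Its centered version is $F_v-G_v$, so
$$\mathbb E(F_v-G_v)^2\le1/144. \tag{6}$$

Let $\Omega=\max_AG-\min_AG$, so that $\mathbb E\Omega\le2\sqrt{2\ln n}$. If $a,b\in A$ and $d(a,b)=\delta<\infty$, then $G_a^r\le G_b^{r+\delta}$ for all $r$. Hence
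$$\bar G_a-\bar G_b\le\frac1R\left(\int_R^{R+\delta}G_b^r\,dr-\int_0^\delta G_b^r\,dr\right)\le\frac{\delta\,\Omega}{R}.$$
Thus $F$ is $\lambda$-Lipschitz with respect to $d$, for $\lambda=(1+\Omega+\mathbb E\Omega)/R$. Note that $\mathbb E\lambda\le\gamma\Lambda/\sigma^2$.

Let $\kappa(t)=\min(1,t_+)$, and define on all of $V$
$$f(v)=\max_{a\in A}\big(\kappa(F_a)-\lambda\,d(v,a)\big)_+ .$$
This function is $\lambda$-Lipschitz and equals $\kappa(F_v)$ on $A$. It vanishes outside $U_\sigma$ because $\lambda\ge1/R$. Draw $t$ uniformly from $[0,1]$, and set $Y_v=1$ when $f(v)>t$. Given $g$, an edge $e$ is cut with probability $\max_ef-\min_ef\le\lambda x_e$. This proves the first and third claims.

For $v\in A$, (6) and Cauchy–Schwarz give
$$\mathbb E[Y_vG_v]=\mathbb E[\kappa(F_v)G_v]\ge\mathbb E[\kappa(G_v)G_v]-1/12 .$$
Integration by parts gives $\mathbb E[\kappa(G_v)G_v]=\Pr(0<G_v<1)>1/3$. $\square$

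Labels correlated with many independent Gaussian directions cannot be recovered from a few bits.

**Lemma 4.** *Let $\phi_v$ be unit vectors and $t_v\ge0$ weights with $\sum_v t_v\phi_v\phi_v^\top\preceq I$. Let $Y,Y'$ be random binary vectors with $\mathbb E[Y_v\langle g,\phi_v\rangle]\ge1/4$ for all $v$. Suppose that, given some coins independent of $g$, the vector $Y'$ lies in a fixed set of size at most $2^b$. Then*
$$\sum_v t_v\le64\,b+32\sum_v t_v\Pr(Y'_v\ne Y_v).$$

*Proof.* Let $T=\sum_vt_v$, and let $\epsilon$ be the sum on the right. For a fixed binary $p$, the variable $S(p)=\sum_vt_vp_v\langle g,\phi_v\rangle$ is a centered Gaussian. Its variance is at most $T$, since the matrix with columns $\sqrt{t_v}\,\phi_v$ has norm at most $1$. So $\mathbb ES(Y')\le\sqrt{2bT}$.

We also have $\mathbb ES(Y)\ge T/4$, and Cauchy–Schwarz gives $\mathbb E|S(Y)-S(Y')|\le\sqrt{T\epsilon}$. Therefore $\sqrt T\le4(\sqrt{2b}+\sqrt\epsilon)$. Squaring gives the claim. $\square$

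**Theorem 4.** *On any hypergraph, if a batch learner with $k$ labels has the bound $(m,\beta)$, then*
$$D(192\,m,\ 384\Lambda\beta)\le128\,k .$$
*If the learner instead asks $k$ arbitrary adaptive yes/no questions about $y$, the same holds with $64k\log_2n+1$ on the right.*

*Proof.* Apply Lemma 3 at every scale with $A=V_\sigma$, $\phi=u$, $\gamma=1$ and the same $g$. This is allowed by (5). By (4), the resulting labelings $Y^\sigma$ satisfy $\sum_\sigma\sigma^2\,\mathbb E\Phi(Y^\sigma)\le3\Lambda\nu$.

Run the learner on each $Y^\sigma$, with the same coins in all runs. For $v\in V_\sigma$, let $Y_v=Y_v^\sigma$ and let $Y'_v$ be the prediction at $v$ in run $\sigma$. Then
$$\sum_{v:z_v\neq0}\|z_v\|^2\Pr(Y'_v\ne Y_v)\le\sum_\sigma4\sigma^2\big(m+\beta\,\mathbb E\Phi(Y^\sigma)\big)\le6m\rho+12\Lambda\beta\nu .$$
The coins determine $L$. Each vertex of $L$ lies in at most two sets $U_\sigma$ and has label zero in all other runs. So $2k$ bits determine $Y'$. Lemma 4 with $t_v=\|z_v\|^2$ gives $\mu(V)\le128k+192m\rho+384\Lambda\beta\nu$. Now apply Lemma 2.

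For the second statement, use only the scales $\sigma>1/(2\sqrt n)$. There are at most $\log_2n$ of them, and the remaining vertices have total $\mu$ at most $1$. Each run sees $k$ bits, so we may take $b=k\log_2n$. $\square$

### 3.3 ADAPTIVE LEARNERS

An adaptive learner might detect the scale in use and spend all its labels there. This is the source of the factor $\log n$ in Theorem 4. On graphs we can remove it by using a second family of hard labelings.

**Lemma 5.** *Let $B_\sigma\subseteq V_\sigma$ and $\Lambda'\ge22$. Suppose that for each scale a graph has a random family of disjoint clusters $C\subseteq U_\sigma$ such that*

1. *every cluster has $\mu(C\cap V_\sigma)\le36$;*
2. *each vertex of $B_\sigma$ is in a cluster with probability at least $1/2$;*
3. *each edge $e$ leaves a cluster with probability at most $\Lambda'x_e/\sigma^2$.*

*If an adaptive learner with $k$ labels has the bound $(m,\beta)$, then $\sum_\sigma\mu(B_\sigma)\le144k+16m\rho+48\Lambda'\beta\nu$.*

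*Proof.* Give each cluster of scale $\sigma$ an independent bit, equal to $1$ with probability $\sigma^2/(2\rho)\le1/2$. Let $y_v$ be the parity of the bits of the clusters containing $v$. An edge leaves at most two clusters per scale, so (4) gives $\mathbb E\Phi(y)\le3\Lambda'\nu/\rho$.

Reveal the clusters. Whenever the learner reads a vertex, also reveal the bits of the at most two clusters containing it. The unrevealed bits keep their independent distributions. If $v\in V_\sigma$ lies in a cluster of scale $\sigma$ with an unrevealed bit, the prediction at $v$ is wrong with conditional probability at least $\sigma^2/(2\rho)\ge\|z_v\|^2/(8\rho)$. Revealed clusters account for at most $72k$ of $\mu$. Thus
$$\frac1{8\rho}\Big(\frac12\sum_\sigma\mu(B_\sigma)-72k\Big)\le m+\frac{3\Lambda'\beta\nu}{\rho}. \qquad\square$$

**Theorem 5.** *On any graph, if an adaptive learner with $k$ labels has the bound $(m,\beta)$, then $D(Cm,\ C\sqrt{\log n}\,\beta)\le Ck$ for an absolute constant $C$. On graphs excluding a fixed minor, $D(Cm,C'\beta)\le Ck$, where $C'$ depends only on the minor.*

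*Proof.* We begin with an excluded minor. For any $R>0$, such a graph has a random partition into parts of $d$-diameter at most $R$ that separates each edge with probability $O(x_e/R)$ (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). Take $R=\sigma^2/144$ and keep the parts that meet $V_\sigma$. Any $a,v\in V_\sigma$ in the same part satisfy $\langle u_a,z_v\rangle^2\ge\|z_v\|^2/2$ by (5). Summing over $v$ shows that the part meets $V_\sigma$ in a set with $\mu\le2$. Lemma 5 with $B_\sigma=V_\sigma$, followed by Lemma 2, gives the claim.

For a general graph put $J=\log_2n$ and $\eta=J^{-1/10}$. As in Theorem 4, we keep at most $J$ scales and lose at most $1$ in $\mu(V)$. Fix one of them and let $\tau=1/(\sigma^2J)$. Let $A_\sigma$ consist of those $v\in V_\sigma$ for which some vector $\xi$ satisfies
$$\|\xi\|\le1,\qquad\langle\xi,u_v\rangle\ge1/2,\qquad\#\{b\in V_\sigma:|\langle\xi,u_b\rangle|\ge\eta\}\le\tau. \tag{7}$$
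Let $B_\sigma=V_\sigma\setminus A_\sigma$. We show that tensor powers gain a factor of order $J$ in Lemma 4 on $A_\sigma$, and that $B_\sigma$ can be clustered.

*The sets $A_\sigma$.* Put
$$\psi_v=u_v^{\otimes6},\qquad S=\sum_{b\in V_\sigma}\psi_b\psi_b^\top,\qquad P=(I+S/\tau)^{-1/2}.$$
Then $\|P\|\le1$ and $PSP\preceq\tau I$. For $v\in A_\sigma$, take $\xi$ from (7) and let $\zeta=\xi^{\otimes6}$. By (5),
$$\zeta^\top S\zeta=\sum_{b\in V_\sigma}\langle\xi,u_b\rangle^{12}\le\tau+\eta^{10}\sigma^{-2}=2\tau .$$
So $\|P^{-1}\zeta\|^2\le3$. Since $\langle P^{-1}\zeta,P\psi_v\rangle\ge2^{-6}$, it follows that $\|P\psi_v\|^2\ge c_0:=2^{-14}$.

Let $\phi_v=P\psi_v/\|P\psi_v\|$. We have $\|\psi_a-\psi_b\|^2\le6\|u_a-u_b\|^2$, so Lemma 3 applies on $A_\sigma$ with $\gamma=6/c_0$ and gives a labeling $Y^\sigma$. (If $A_\sigma$ is empty, take $Y^\sigma=0$.) Run the learner on $Y^\sigma$ and apply Lemma 4 with $t_v=c_0/\tau$ and $b=k$. Multiplying the result by $4\sigma^2\tau/c_0$ gives
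$$\mu(A_\sigma)\le4\sigma^2|A_\sigma|\le\frac{256k}{c_0J}+128\sigma^2\big(m+\beta\,\mathbb E\Phi(Y^\sigma)\big).$$
Summing over the at most $J$ scales and using (4), we get
$$\sum_\sigma\mu(A_\sigma)=O(k+m\rho+\Lambda\beta\nu). \tag{8}$$

*The sets $B_\sigma$.* A *word* of length $j$ is a sequence of $j$ signed vertices of $V_\sigma$. We give it weight $\tau^{-j}$. Write $q_i=\pm u_{b_i}$ for the vector of its $i$th letter, and $a_i=\eta(q_1+\dots+q_i)$, with $a_0=0$.

The word *fits* $v\in B_\sigma$ if $\langle u_v-a_{i-1},q_i\rangle\ge\eta$ for all $i\le j$. Induction then gives $\|u_v-a_i\|^2\le1-i\eta^2$. In particular $j\le\eta^{-2}$ and $\|a_j\|\le2$. The word *captures* $v$ if it fits $v$ and $\langle a_j,u_v\rangle>1/2$.

Suppose a word fits $v$ without capturing it. Then $\xi=u_v-a_j$ meets the first two conditions in (7), so it must violate the third. More than $\tau$ one-letter extensions therefore fit $v$, and together they weigh at least as much as the word. Starting from the empty word, we conclude that **the words capturing $v$ have total weight at least $1$**.

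Say that a word is *within $r$* of a vertex $p\in V$ if it captures a vertex at distance at most $r$ from $p$. Let $N(p,r)$ be $1$ plus the total weight of those words, and let $R=\eta^2\sigma^2/144$. We claim that
$$\ln N(p,2R)=O(\eta^{-2}\ln(2J)). \tag{9}$$
Fix $v\in V_\sigma$ with $d(p,v)\le2R$. If there is none, then $N(p,2R)=1$. A word within $2R$ of $p$ fits some $v'$ with $d(v,v')\le4R$, so $\|u_v-u_{v'}\|\le\eta/6$ by (5). Its letters therefore satisfy $\langle u_v-a_{i-1},q_i\rangle\ge\eta/2$ and $\|u_v-a_{i-1}\|\le2$. By (5) again, each letter has at most $16/(\eta\sigma)^2=16J\tau/\eta^2$ possible values given the earlier letters. The total weight is at most $\sum_{j\le\eta^{-2}}(16J/\eta^2)^j$, which proves (9).

We now cluster with a random radius and a random order, following Calinescu et al. (2001). Draw $r$ uniformly from $[0,R]$. Give each word that captures some vertex an independent exponential clock whose rate is its weight, and add one dummy clock of rate $1$. Each vertex chooses the earliest clock among the dummy and the words within $r$ of it. The vertices choosing the same word form a cluster, which lies in $U_\sigma$. We check the three conditions of Lemma 5.

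1. If $v\in V_\sigma$ is in the cluster of a word, then $\langle a_j,u_v\rangle\ge1/2-2\eta/12\ge1/3$. These vertices therefore have total $\mu$ at most $9\sum_v\langle a_j,z_v\rangle^2\le36$.
2. The words capturing a vertex of $B_\sigma$ have total rate at least $1$, so one of them precedes the dummy with probability at least $1/2$.
3. Let $p$ be an end of $e$, and suppose $x_e\le R$. Given $r$, the two ends choose differently with probability at most
$$1-\frac{N(p,r-x_e)}{N(p,r+x_e)}\le\ln N(p,r+x_e)-\ln N(p,r-x_e).$$
The average over $r$ is at most $(2x_e/R)\ln N(p,2R)$. If $x_e>R$, the probability is trivially at most $x_e/R$.

By (9), Lemma 5 applies with $\Lambda'=O(\eta^{-4}\ln(2J))=O(\sqrt J)$. Adding its conclusion to (8) gives $\mu(V)=O(k+m\rho+\sqrt{\log n}\,\beta\nu)$. Lemma 2 finishes the proof. $\square$

Theorem 2 now follows from Theorem 3, by running Algorithm 1 with the enlarged parameters of Theorem 4 or Theorem 5.

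### 3.4 A FIXED LABEL BUDGET

Let $\mathrm{Opt}_k(K)$ be the maximum, over distributions on labelings with $\mathbb E\Phi(y)\le K$, of the least expected error of a $k$-label learner that knows the distribution. We allow adaptive learners on graphs and batch learners on hypergraphs. By Jensen's inequality, $\mathrm{Opt}_k$ lies below every nondecreasing concave error bound that such a learner can have. Let $\alpha=\sqrt{\log n}$ in general, and $\alpha=1$ on graphs excluding a fixed minor.

**Corollary 1.** *There are polynomial time batch learners with the following guarantees.*

1. *Given $k$ and $K$, the first reads $O(k)$ labels and has expected error $O(\alpha)\,\mathrm{Opt}_k(K)$ on every $y$ with $\Phi(y)\le K$.*
2. *Given only $k$, the second reads $O(k\log n)$ labels and has expected error $O(\alpha)\,\mathrm{Opt}_k(\Phi(y))$ on every $y$.*

*Proof.* There are finitely many labelings and deterministic learners. So $\mathrm{Opt}_k$ is the value of a linear program, and is concave, nondecreasing and piecewise linear. Take a supporting line at $K$, with $m,\beta\ge0$ and $m+\beta K=\mathrm{Opt}_k(K)$. For every distribution, some learner has error at most $m+\beta\,\mathbb E\Phi$. By the minimax theorem, one randomized learner has the bound $(m,\beta)$. We have $m\le n$, and we may replace $\beta$ by $\min(\beta,n)$ because $\Phi$ is integral. Theorems 4 and 5 give $D(Cm,C\alpha\beta)\le Ck$ for a constant $C$.

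Round $Cm$ to $0$ if it is below $1$, and round $C\alpha\beta$ to $0$ if it is below $1/(2\sum_ew_e)$. Otherwise round each up to a power of two. Each rounding to $0$ removes from $M$ a positive semidefinite matrix of trace at most $1$, so it raises $D$ by at most $1$. The rounded pair lies in a grid of polynomial size with $O(\log n)$ values in the first coordinate.

Solve (3) at every grid point $(m',\beta')$, and retain the points with computed value at most $Ck+3$. The first learner runs Algorithm 1 at the retained point minimizing $m'+\beta'K$. The second takes the least retained $\beta'$ for each $m'$, and applies Lemma 1 to the sum of the corresponding $O(\log n)$ subspaces. The distance from $y$ to this sum is at most its distance to each summand, so the argument above applies with $K=\Phi(y)$. $\square$

### 3.5 BOUNDS THAT ARE NOT CONCAVE

A learner could have small error up to some cut value and large error beyond it. On graphs our method competes with such batch learners too, at a polylogarithmic loss in the cut value.

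A *tree cut sparsifier of quality $q$* is a tree with leaf set $V$ and edge weights $c_e$ in which, for every $y$, the cheapest extension of $y$ has cut value between $\Phi(y)$ and $q\Phi(y)$. For polynomially bounded weights, Räcke and Shah (2014) construct one in polynomial time with $q=\tilde O(\log^{1.5}n)$. John et al. (2026) use these trees to maximize $\Psi$.

**Theorem 6.** *Let a tree cut sparsifier of quality $q$ be given, together with $K>0$ and $m\ge0$. Suppose a batch learner with $k$ labels has expected error at most $m$ whenever $\Phi(y)\le3qK$. Then a polynomial time batch learner with at most $16k+1$ labels has expected error $O(m)$ whenever $\Phi(y)\le K$.*

*Proof.* Let $K'=qK$. Call a tree edge *light* if $c_e\le K'$, and *heavy* otherwise. Run Algorithm 1 with $H$ routed in the tree, using capacity $22mc_e/K'$ on light edges, capacity $2n^2$ on heavy edges, and diagonal budget $22m$. If $\Phi(y)\le K$, the cheapest extension of $y$ cuts only light edges, so $y^\top My\le44m$. By the proof of Theorem 3, it remains to show that the program has value $D\le2k$.

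Lemma 2 holds for this network, with $\beta\nu$ replaced by the sum of capacities times lengths. Take an optimal dual solution and put
$$\theta=\max\Big(\rho,\ \frac1{K'}\sum_{e\text{ light}}c_ex_e\Big).$$
Then $0\le D\le\mu(V)-22m\theta$, and we may assume $\theta>0$. Since $D\geq0$ and $\mu(V)\le n$, the heavy edges have total length at most $1/(2n)$. Let $\delta$ be the tree distance with lengths $x_e/\theta$ on light edges and $0$ on heavy edges. Thus $d\le\theta\delta+1/(2n)$.

View each edge as an interval of its $\delta$-length, and place a unit rate Poisson process on the tree. Choose uniformly one of the two labelings that switch exactly at its points. Charge $c_e$ for each point on $e$. The total charge bounds $\Phi(y)$ and has mean at most $K'$. Fix the learner's coins so that $\mathbb E[\|y-y'\|^2\,1\{\Phi(y)\le3K'\}]\le m$. We may assume $L\ne\emptyset$.

As in Cesa-Bianchi et al. (2010), let $L^+$ consist of $L$ and the branch nodes of the subtree it spans, so that $|L^+|\le2k-1$. For a leaf $v$ let $r_v=\min(1,\delta(v,L^+))$, and let $a$ be the node at which $v$ attaches to this subtree. We choose one or two segments and two events.

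- If $\delta(v,a)\ge r_v/2$, take a segment of length $r_v/2$ between $v$ and $a$. The events are that it contains no point, and that it contains exactly one.
- Otherwise $\delta(a,L^+)>r_v/2$, so $a$ is interior to an unbranched path of the subtree. Take a segment of length $r_v/2$ on each side of $a$. The events are that the two segments have counts $(1,0)$, and that they have counts $(0,1)$.

Condition on the process outside the segments and on one label in $L$. Each event has probability at least $e^{-1}r_v/2$. The two events give the same labels on $L$ and opposite labels at $v$. With probability at least $1/2$ the outside charge is at most $2K'$, and then both events have $\Phi(y)\le3K'$. So $v$ contributes at least $r_v/11$ to the expectation above, and $\sum_vr_v\le11m$.

For each node of $L^+$ choose a $d$-nearest leaf, and let $E'$ be the span of the vectors $z$ of these leaves. Then
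$$\operatorname{dist}(z_v,E')^2\le\min\big(\rho,\,2d(v,L^+)\big)\le2\theta r_v+1/n .$$
Since $\sum_vz_vz_v^\top\preceq I$, we get $\mu(V)\le\dim E'+\sum_v\operatorname{dist}(z_v,E')^2\le2k+22m\theta$. Hence $D\le2k$. $\square$

## 4 NEGATIVE RESULTS

We first relate the factor $\sqrt{\log n}$ to sparsest cut. For a graph $G$ with rational weights, let $h(G)=\min_{0<|S|\le n/2}\Gamma(S)/|S|$. A learner need not report how well it will do, so our reduction watches where it spends its labels. The last step resembles Ko's (1983) proof that selective languages have small circuits.

**Theorem 7.** *Fix $A\ge1$, and let $c=\lceil\log_2A\rceil+3$. Suppose there is a polynomial time learner, possibly adaptive, with the following property. Given an $n$-vertex graph and $k,\beta$ for which some $k$-label batch learner has the bound $(0,\beta)$, it reads at most $Ak$ labels and has the bound $(0,\alpha(n)\beta)$. Then polynomial size circuits distinguish $h(G)\ge1$ from $h(G)\le\varepsilon$, where $\varepsilon=1/(4c\,\alpha(n^{2c}))$.*

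*Proof.* Call the two kinds of graphs *expanding* and *sparse*, and let $r=n^c$. The Cartesian power $G^c$ has a copy of $G$ on each axis-parallel line of $V^c$.

If $G$ is expanding, then $\Phi(y)\ge n\operatorname{Var}(y)$ on $G$, where the variance is over a uniform vertex. The Efron–Stein inequality then gives $\Phi(y)\ge r\operatorname{Var}(y)$ on $G^c$. Copying one random label has expected error $2r\operatorname{Var}(y)$, so it has the bound $(0,2)$ on $G^c$.

Take $r$ graphs $G_i$ on $n$ vertices, all but at most one of them expanding, and form the disjoint union of their powers. It has a batch learner with $2r$ labels and the bound $(0,2)$: read one label in each expanding power and every label in the remaining one. Run the assumed learner with $k=2r$ and $\beta=2$ on $y=0$. Let $q_i$ be the expected number of labels it reads in $G_i^c$. Then $\sum_iq_i\le2Ar$.

Suppose $G_i$ is sparse, with witness $S$. The products of copies of $S$ and its complement partition $G_i^c$ into $2^c$ sets $T$ with $\Gamma(T)\le c\varepsilon|T|$. On $y=0$ the learner must output $0$. Whenever this run misses $T$, the learner also outputs $0$ on $1_T$. Its expected error on $1_T$ is at most $2\alpha(n^{2c})c\varepsilon|T|=|T|/2$, so the run meets $T$ with probability at least $1/2$. Thus $q_i\ge2^{c-1}\ge4A$.

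Now fix $n$ and an input length. A *context* is a position $i$ together with expanding graphs for the other positions. Given any distribution on expanding inputs, choose $i$ uniformly and fill the other positions independently from that distribution. By symmetry, the mean of $q_i$ is at most $2A$. By the minimax theorem, a single distribution on contexts makes the mean at most $2A$ for every expanding input. For sparse inputs the mean is at least $4A$.

The counts lie in $[0,r]$. By Hoeffding's inequality and a union bound over inputs, polynomially many fixed contexts and coin sequences estimate all these means within $A/2$. Build them into the circuit and compare the estimate with $3A$. $\square$

A factor $o(\sqrt{\log n})$ in Theorem 2 would therefore give circuits that estimate uniform sparsest cut better than the algorithm of Arora et al. (2009). A recent preprint states that every constant factor for that problem is NP-hard (OpenAI, 2026). Granting that result, the constant factor attained on trees cannot extend to all graphs unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

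Theorem 1 applies to every non-negative symmetric submodular function. Near-optimality cannot be achieved efficiently in that generality. The proof hides a random set from the evaluation oracle, as in Svitkina and Fleischer (2011).

**Theorem 8.** *Consider a learner, possibly adaptive, that evaluates $\Gamma$ at most $Q\ge1$ times and reads at most $k\le n/4$ labels. There is a normalized, non-negative, symmetric submodular $\Gamma$ for which some two-label batch learner has the bound $(0,2)$, while any bound $(0,\beta)$ for the given learner has*
$$\beta\ge\frac14\sqrt{\frac{\lfloor n/(4k)\rfloor}{\ln(8Q)}} .$$

*Proof.* Let $s=\lfloor n/(4k)\rfloor$ and $t=\sqrt{\ln(8Q)}$. For a set $P$ of size $s$, define
$$\Gamma_0(S)=\frac{|S|(n-|S|)}n,\qquad \chi(S)=\frac{|S\cap P|-s|S|/n}{\sqrt{s(1-s/n)}},\qquad \Gamma_P=\Gamma_0-(|\chi|-t)_+^2 .$$
The decomposition of variance into within-group and between-group parts gives
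$$\Gamma_0(S)-\chi(S)^2=\frac{|S\cap P|\,|P\setminus S|}{s}+\frac{|S\setminus P|\,|V\setminus(S\cup P)|}{n-s}=:\Gamma_1(S).$$
Both $\Gamma_0$ and $\Gamma_1$ are graph cut functions. The function $\chi$ is modular, and $(|\cdot|-t)_+^2$ has a Lipschitz derivative with slope between $0$ and $2$. Each mixed second difference of $\Gamma_P$ is therefore a convex combination of the corresponding differences of $\Gamma_0$ and $\Gamma_1$. Hence $\Gamma_P$ is submodular. It is also symmetric, normalized, and at least $\Gamma_1$.

Copying one random label within $P$ and one within $V\setminus P$ has expected error $2\Gamma_1\le2\Gamma_P$. We also have $\Gamma_P(P)\le2t\chi(P)\le2t\sqrt s$.

Run the given learner on $\Gamma_0$ and $y=0$, and choose $P$ uniformly and independently. By Hoeffding's inequality for sampling without replacement, each evaluated set has $|\chi|>t$ with probability at most $2e^{-t^2}$. Some labeled vertex lies in $P$ with probability at most $ks/n\le1/4$. So there is a $P$ for which, with probability at least $1/2$, none of these events occurs.

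In that case the learner behaves identically on $(\Gamma_P,0)$ and $(\Gamma_P,1_P)$. A bound $(0,\beta)$ forces it to output $0$ on the first instance. On the second it then gives $s/2\le2\beta t\sqrt s$. $\square$

## 5 OPEN PROBLEMS

Our learner uses a large constant times as many labels as its competitor. We do not know whether $(1+\varepsilon)k$ labels suffice, or how much of the logarithmic excess against adaptive learners is needed on hypergraphs.

For bounds that are not concave, Theorem 6 loses the quality of a tree cut sparsifier and covers only batch competitors on graphs. It would be interesting to reach $O(\sqrt{\log n})$ there as well.

We have not tested the method on data. Program (3) can be read as a rule for constructing the graph on which to run spectral regression. Using it at scale will require a faster solver.
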